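\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}
\usepackage[toc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{The Sharp Price of ACK Delays in Age of Information Minimization over a Queue with Early Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much average age of information is lost to delayed acknowledgements (ACKs) when the transmitter may sample before an ACK arrives. Samples wait in a first-come-first-served queue with i.i.d.~service times of finite variance. For every such service distribution, every feedback channel and every limit on the sampling rate, we show that the optimal age is at most $(3+\sqrt{21})/6\approx 1.264$ times the optimal age with instantaneous ACKs, and exceeds it by at most one mean service time. Periodic sampling achieves both bounds. Without a rate limit, both constants are sharp in two senses. First, no policy improves them in the worst case as the ACK delay grows. Second, for i.i.d.~ACK delays with any fixed distribution of finite variance, they are the supremum, over service distributions, of the gain from using the ACKs. When samples that find the channel busy are corrupted, we obtain the factor $1.71$, which we do not claim to be sharp.
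\end{abstract}

\section{Introduction}
The age of information (AoI) at a receiver is the time elapsed since its freshest sample was generated \cite{survey}. The basic model for studying it sends samples through a single first-come-first-served (FCFS) queue, and it has mostly been analyzed at two extremes. At one extreme the transmitter has no feedback, and samples periodically or at random \cite{kaul,talak}. At the other, each delivery is acknowledged instantly, and the optimal policy waits for the ACK and then applies a threshold rule \cite{lazy,sun}. Real ACKs are late. The threshold rule is extended to two-way delays in \cite{tsai,pan}, for transmitters that always wait for the ACK. Liyanaarachchi and Ulukus \cite{source} show that \emph{early sampling}, before the ACK arrives, can do better. They assume that ACK delays are no longer than service times and that a sample which finds the channel busy is corrupted, and they leave the case of queued samples open. Wang \cite{wang1,wang2} places queues in both directions, designs near-optimal schedulers, and uses them to quantify the benefit of delayed feedback for given delay distributions. For a different model, a slotted erasure channel with resource constraints, \cite{banerjee} gives a $4$-approximation under arbitrary feedback delay. We are not aware of a sharp comparison between the two extremes of the FCFS model that holds over all service distributions.

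In this paper, we give such a comparison. We consider an FCFS forward channel with i.i.d.~service times of mean $m$ and finite variance, and a transmitter that may sample at any time subject to a limit on its average sampling rate. Let $A_0$ be the optimal average AoI with instantaneous ACKs, and let
\begin{align}
c=\frac{3+\sqrt{21}}{6}=1.2637\ldots
\end{align}
We address the following questions. The upper bounds below hold under any rate limit, and the sharpness statements are for an unlimited sampling rate.

\begin{itemize}
\item \textbf{How much can late ACKs cost?} A transmitter that waits for ACKs has an age that grows without bound in the ACK delay. With early sampling, the optimal age is at most $\min\{cA_0,A_0+m\}$, however the ACKs are delayed, queued or lost (Theorem~\ref{thm:main}). Neither constant can be reduced, by any policy, as the delay grows (Theorem~\ref{thm:price}).

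\item \textbf{How useful is a delayed ACK?} The same bounds limit what any policy can gain over periodic sampling. One may expect the largest possible gain to shrink as ACKs become slower, but it does not. For i.i.d.~ACK delays with any fixed distribution of finite variance, the supremum of the gain over service distributions is exactly the factor $c$, and exactly the amount $m$ (Theorem~\ref{thm:value}).

\item \textbf{How much can early sampling save?} If ACK delays are at most $d$, waiting for ACKs loses at most a factor $1+d/(3m)$, and this is attained. Under the short-ACK assumption of \cite{source}, early sampling therefore saves at most $25\%$ (Theorem~\ref{thm:wait}).

\item \textbf{What if early samples are corrupted?} In the corrupting queue of \cite{source}, with no assumption on the ACK delays, a periodic policy achieves an age below $1.71A_0$ (Theorem~\ref{thm:cor}).
\end{itemize}

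The main tool is a bound on the mean waiting time of the D/G/1 queue in terms of partial second moments of the service time (Lemma~\ref{lem:queue}). It comes from a second moment argument in the tradition of Kingman \cite{kingman}, Marshall \cite{marshall} and Daley \cite{daley}. Kingman's bound itself is too weak to give either constant. Partial moments are the right quantities because they also determine the optimal threshold in \cite{sun}. To handle long ACK delays, we adapt a Jensen argument that was used for queues by Hajek \cite{hajek} and for inventories with long lead times by Xin and Goldberg \cite{xin}.

\section{Problem Formulation}
Let $0=S_0\le S_1\le\cdots$ be the sampling times. The service times $Y_1,Y_2,\ldots$ are i.i.d.~copies of $Y\geq0$, with mean $m>0$ and variance $\sigma^2<\infty$. The delivery times are $D_0=0$ and $D_i=\max\{S_i,D_{i-1}\}+Y_i$, and the age is $\Delta_t=t-\max\{S_i:D_i\le t\}$. Write $T_i=S_i-S_{i-1}$, and let $W_i=(D_{i-1}-S_i)^+$ be the time that sample $i$ waits in the queue. Then,
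\begin{align}\label{eq:lindley}
W_1=0,\qquad W_{i+1}=(W_i+Y_i-T_{i+1})^+
\end{align}

A policy $\pi$ is \emph{causal} if each $S_i$ is a square integrable function of $(U,Y_1,\ldots,Y_{i-1})$. Here, $U$ is independent of the service times, and collects the randomness of the transmitter and of the backward channel. This class contains the policies that can be implemented over any backward channel. Let $f_{max}\in(0,\infty]$ be the largest allowed sampling rate and let $\tau=1/f_{max}$. As in \cite{sun,source}, the problem is
\begin{align}\label{eq:problem}
\inf_{\pi}&\quad A(\pi)=\limsup_{n\to\infty}\frac{\E\big[\int_0^{D_n}\Delta_t\,dt\big]}{\E[D_n]}\nonumber\\
\text{s.t.}&\quad \liminf_{n\to\infty}\frac{\E[S_n]}{n}\ge\tau
\end{align}

Let $A_0$ be the value of (\ref{eq:problem}) over all causal policies. Let $A_X$ be its value when the only feedback is an ACK for each sample $i$, which carries $(i,D_i)$ and arrives at time $D_i+X_i$. The $X_i$ are i.i.d.~copies of $X\ge0$, independent of the service times. We write $A_d$ when $X$ equals a constant $d$; by Lemma~\ref{lem:bench} below, this agrees with $A_0$ at $d=0$. Finally, let $A_{per}$ be the infimum of the average AoI over the periodic policies $S_i=iT$ with $T>m$ and $T\ge\tau$. These policies need no feedback. Hence, the optimal age over any backward channel lies between $A_0$ and $A_{per}$.

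We begin with the area under the age curve.

\begin{lemma}\label{lem:area}
For every causal policy,
\begin{align}\label{eq:area}
\int_0^{D_n}\Delta_t\,dt=\sum_{i=1}^n\Big(T_i(W_i+Y_i)+\frac{T_i^2}{2}\Big)+\frac{(W_n+Y_n)^2}{2}
\end{align}
and $\E[T_iY_i]=m\E[T_i]$. If $A(\pi)<\infty$, then $\E[S_n]/\E[D_n]\to1$.
\end{lemma}

\begin{Proof}
On $[D_{i-1},D_i)$, the age is $t-S_{i-1}$. Summing by parts, the area equals $D_n^2/2-S_nD_n+\sum_{i\le n}T_iD_i$. Substituting $D_i=S_i+W_i+Y_i$ and $\sum_{i\le n}T_iS_i=(S_n^2+\sum_{i\le n}T_i^2)/2$ gives (\ref{eq:area}). Causality makes $T_i$ independent of $Y_i$. If $A(\pi)<\infty$, the last term of (\ref{eq:area}) shows that $(\E[D_n-S_n])^2=O(\E[D_n])$. Since $\E[D_n]\ge nm$, the last claim follows.
\end{Proof}

In particular, suppose that the pairs $(Y_i,T_{i+1})$ are i.i.d.~copies of $(Y,Z)$, with $Z\ge Y$ and $\E[Z^2]<\infty$. Then no sample waits, and
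\begin{align}\label{eq:renewal}
A(\pi)=m+\frac{\E[Z^2]}{2\E[Z]}
\end{align}
Define the upper and lower partial second moments
\begin{align}
Q(x)=\E\big[((Y-x)^+)^2\big],\qquad L(x)=\E\big[((x-Y)^+)^2\big]
\end{align}
The next lemma is the threshold solution of \cite{lazy} and \cite[Thm.~4]{sun}. Appendix~\ref{app:bench} proves it for the present class of policies.

\begin{lemma}\label{lem:bench}
Let $\beta>0$ solve $\beta^2=Q(\beta)$, and let $b$ be the smallest number with $b\ge\beta$ and $\E[\max\{Y,b\}]\ge\tau$. Put
\begin{align}
Z=\max\{Y,b\},\qquad z=\E[Z],\qquad \alpha=\frac{\E[Z^2]}{2z}
\end{align}
Then $A_0=m+\alpha$, and this value is attained with instantaneous ACKs. Moreover, $\max\{m,\tau\}\le z\le2\alpha$ and $\alpha\le b$. If $\tau=0$, then $\alpha=\beta$.
\end{lemma}

We now turn to periodic sampling. The upper bound in the next lemma is our main tool. The lower bound is a classical idle time estimate \cite{marshall,marchal}.

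\begin{lemma}\label{lem:queue}
Under a period $T>m$, $\E[W_n]$ increases to a finite limit $w(T)$, and the average AoI is $P(T)=m+T/2+w(T)$. For every $x\le T$,
\begin{align}\label{eq:upper}
w(T)\le\frac{Q(x)+\big(L(x)-(T-x)^2\big)^+}{2(T-m)}
\end{align}
If $Y\ge y_0$ a.s., then
\begin{align}\label{eq:lower}
P(T)\ge m+\frac{y_0}{2}+\sigma
\end{align}
\end{lemma}

\begin{Proof}
Let $\delta=T-m$, $H_j=\sum_{r=1}^j(Y_r-T)$ and $M_n=\max_{0\le j\le n}H_j$. By (\ref{eq:lindley}), $W_{n+1}$ has the distribution of $M_n$. Thus, $\E[W_n]$ increases to $w(T)=\E[M_\infty]$.

Let $h(v)=(v+T-x)^2$ for $v>0$, and let $h(0)=0$. If $W_{n+1}>0$, then $W_n+Y_n-x=W_{n+1}+T-x>0$. Hence, in all cases,
\begin{align}
h(W_{n+1})\le\big((W_n+Y_n-x)^+\big)^2
\end{align}
Given $W_n=0$, the right side has mean $Q(x)$. Given $W_n=v>0$, its mean is at most
\begin{align}
\E[(v+Y-x)^2]&=v^2+2v(m-x)+Q(x)+L(x)\nonumber\\
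&=h(v)-2\delta v+Q(x)+L(x)-(T-x)^2
\end{align}
Combining the two cases,
\begin{align}
\E[h(W_{n+1})]\le\E[h(W_n)]-2\delta\E[W_n]+Q(x)+\big(L(x)-(T-x)^2\big)^+
\end{align}
All terms are finite and $h\geq0$, so averaging over $n$ gives (\ref{eq:upper}).

Next, we show that $\E[W_n^2]=o(n)$. We have
\begin{align}
0\le M_{n+1}^2-M_n^2\le(2M_nY_{n+1}+Y_{n+1}^2)\mathbf{1}_{\{H_{n+1}>0\}}
\end{align}
The factor in parentheses is stochastically dominated by the integrable variable $2M_\infty Y'+Y'^2$, where $Y'$ is an independent copy of $Y$. These factors are therefore uniformly integrable. Since $\mathbb{P}(H_{n+1}>0)\to0$, the increments of $\E[M_n^2]$ tend to zero, which proves the claim. The formula for $P(T)$ now follows from (\ref{eq:area}).

For the lower bound, let $I_n=(T-W_n-Y_n)^+\le T-y_0$. Then $W_{n+1}-I_n=W_n+Y_n-T$ and $W_{n+1}I_n=0$. Taking means gives $\E[I_n]\to\delta$, and squaring gives
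\begin{align}
\E[W_{n+1}^2]+\E[I_n^2]=\E[W_n^2]-2\delta\E[W_n]+\sigma^2+\delta^2
\end{align}
We average over $n$ and use $\E[I_n^2]\le(T-y_0)\E[I_n]$ and $\E[W_n^2]=o(n)$. This yields $2\delta w(T)\ge\sigma^2-(m-y_0)\delta$. Hence, $P(T)\ge m+y_0/2+\delta/2+\sigma^2/(2\delta)$, which implies (\ref{eq:lower}).
\end{Proof}

We can now compare the two extremes.

\begin{theorem}\label{thm:main}
For every service distribution with finite variance and every $f_{max}$,
\begin{align}\label{eq:main}
A_{per}\le\min\{cA_0,\;A_0+m\}
\end{align}
Consequently, the same bound holds for the optimal average AoI over any backward channel. The bound $cA_0$ is achieved by the period $T=m+\sqrt{m(2A_0-3m)}$ if $A_0\le2m$, and by $T=2(A_0-m)$ otherwise.
\end{theorem}

\begin{Proof}
Scale time so that $m=1$, and take $b,Z,z,\alpha$ from Lemma~\ref{lem:bench}. Then $A_0=1+\alpha$ and $\alpha\ge1/2$. Since $Z\ge Y$, we have for every $x$,
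\begin{align}\label{eq:QZ}
Q(x)\le\E[(Z-x)^2]=x^2+2z(\alpha-x)
\end{align}
We consider two cases.

\begin{itemize}
\item \textbf{Case 1} $\alpha\le1$

Let $s=\sqrt{2\alpha-1}\in[0,1]$, so that $A_0=(3+s^2)/2$. By (\ref{eq:QZ}) and $z\ge1$,
\begin{align}\label{eq:Q1}
Q(1)\le1-2z(1-\alpha)\le s^2
\end{align}
Since $Z\ge b\ge\alpha$, we also have $Z^2-Y^2\ge\alpha(Z-Y)$. Using $z\le2\alpha$,
\begin{align}\label{eq:var}
\sigma^2\le2\alpha z-\alpha(z-1)-1\le2\alpha^2+\alpha-1=(\alpha+1)s^2\le2s^2
\end{align}
If $s=0$, then $Y=1$ a.s.~and $\tau\le1$. Every period $T\geq1$ is then feasible and has age $1+T/2$, so $A_{per}=A_0$.

If $s>0$, take $T=1+s$. This period is feasible, because $T\ge1+s^2=2\alpha\ge\tau$. We apply (\ref{eq:upper}) with $x=1$. Since $Q(1)+L(1)=\sigma^2$, the bounds (\ref{eq:Q1}) and (\ref{eq:var}) give
\begin{align}
w(T)\le\frac{\max\{Q(1),\,\sigma^2-s^2\}}{2s}\le\frac s2
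\end{align}
Thus, $P(T)\le3/2+s\le A_0+1/2$. The constant $c$ satisfies $3c^2-3c-1=0$, and therefore
\begin{align}\label{eq:square}
c(3+s^2)-(3+2s)=c\Big(s-\frac1c\Big)^2\ge0
\end{align}
This proves $P(T)\le cA_0$.

\item \textbf{Case 2} $\alpha>1$

Since $Y\ge0$, we have $L(T/2)\le T^2/4$. Hence, (\ref{eq:upper}) with $x=T/2$ gives
\begin{align}\label{eq:half}
w(T)\le\frac{Q(T/2)}{2(T-1)}
\end{align}
The period $2\alpha$ is feasible, and $Q(\alpha)\le\alpha^2$ by (\ref{eq:QZ}). As $(1+\alpha)(4\alpha-2)\ge4\alpha^2$,
\begin{align}
P(2\alpha)\le1+\alpha+\frac{\alpha^2}{4\alpha-2}\le\frac54(1+\alpha)<cA_0
\end{align}

For the additive bound, note that $-Q'(u)=2\E[(Y-u)^+]\le2$ for $u\ge0$. Thus,
\begin{align}\label{eq:lip}
Q(T/2)\le Q(x)+2x-T\qquad\text{for }x\ge T/2
\end{align}
We use the feasible period $T=\max\{z,1+\alpha\}$. If $T=1+\alpha$, then (\ref{eq:QZ}), (\ref{eq:half}) and (\ref{eq:lip}) with $x=\alpha$ give
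\begin{align}
w(T)\le\frac{\alpha^2+\alpha-1}{2\alpha}\le\frac{1+\alpha}{2}
\end{align}
If $T=z>1+\alpha$, the same inequalities with $x=z$ give
\begin{align}
w(T)\le\frac{z(2\alpha+1-z)}{2(z-1)}=\frac{2\alpha+1-z}{2}+\frac{2\alpha+1-z}{2(z-1)}\le1+\alpha-\frac z2
\end{align}
where we used $2\alpha+1-z\le z-1$. Either way, $T/2+w(T)\le1+\alpha$, so $P(T)\le A_0+1$.
\end{itemize}
Both bounds hold in both cases, which proves the theorem.
\end{Proof}

Theorem~\ref{thm:main} shows that an explicit periodic policy is within a factor $c$ of optimal for every backward channel, without any need to find the optimal policy. Next, we show that the guarantee for periodic sampling is exact at every ACK delay distribution of finite variance. The extremal service times for the factor $c$ are nearly constant, with rare long stalls. A periodic transmitter must keep spare capacity to clear the backlog after a stall. A transmitter that samples early and also listens to ACKs can run at almost full speed, since it stops when the ACKs stop.

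\begin{theorem}\label{thm:value}
Let $f_{max}=\infty$. Fix $m>0$ and an ACK delay $X$ with $\E[X^2]<\infty$. Then,
\begin{align}
\sup_Y\frac{A_{per}}{A_X}=c,\qquad \sup_Y\,(A_{per}-A_X)=m
\end{align}
where $Y$ ranges over service times with mean $m$ and finite variance. Both suprema are approached by two-point distributions.
\end{theorem}

\begin{Proof}
The upper bounds follow from Theorem~\ref{thm:main} and $A_X\ge A_0$. For the lower bounds, scale time so that $m=1$, and let $B$ be large.

For the ratio, put $s=1/c$, $p=s^2/B^2$ and $y_0=1-pB$, and let
\begin{align}\label{eq:fam1}
\mathbb{P}(Y=y_0+B)=p,\qquad \mathbb{P}(Y=y_0)=1-p
\end{align}
As $B\to\infty$, we have $y_0\to1$ and $\sigma\to s$. By (\ref{eq:lower}), $\liminf_B A_{per}\ge3/2+s$.

Now fix $k\geq1$ and consider the following policy. Send a block of $k$ samples spaced $y_0$ apart, and start the next block when the ACK of the last sample arrives. Each block finds the queue empty. The server does not idle within a block, since $Y\ge y_0$. Hence, the $i$th sample of a block spends a time $R_i=y_0+BJ_i$ in the system, where $J_i$ is binomial with parameters $i$ and $p$. The gap from the last sample to the next block is $G=R_k+X$. The blocks are i.i.d., so (\ref{eq:area}) gives
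\begin{align}\label{eq:block}
A_X\le\frac{\sum_{i=2}^k\big(y_0\E[R_i]+y_0^2/2\big)+\E[G]+\E[G^2]/2}{(k-1)y_0+\E[G]}
\end{align}
As $B\to\infty$, we have $\E[BJ_i]\to0$ and $\E[(BJ_k)^2]\to ks^2$. The right side of (\ref{eq:block}) thus converges to
\begin{align}
\frac{3(k-1)/2+1+\E[X]+\E[(1+X)^2]/2+ks^2/2}{k+\E[X]}
\end{align}
Letting $k\to\infty$ gives $\limsup_B A_X\le(3+s^2)/2$. By (\ref{eq:square}), $(3+2s)/(3+s^2)=c$.

For the difference, let
\begin{align}\label{eq:fam2}
\mathbb{P}(Y=B^2)=B^{-2},\qquad \mathbb{P}(Y=0)=1-B^{-2}
\end{align}
By (\ref{eq:lower}), $A_{per}\ge1+\sqrt{B^2-1}=B+1-O(1/B)$. Consider the policy $T_{i+1}=\max\{Y_i+X_i,B\}$, which waits for each ACK. Its intervals have mean at least $B+1-1/B$, and second moment at most $B^2+\E[(Y+X)^2]=2B^2+O(1)$. By (\ref{eq:renewal}), $A_X\le B+O(1/B)$. Hence, $A_{per}-A_X\ge1-O(1/B)$.
\end{Proof}

In Theorem~\ref{thm:value}, the stalls are much longer than the ACK delay. If we instead fix the service distribution and let the ACK delay grow, the ACKs lose their value. The proof is given in Appendix~\ref{app:slow}.

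\begin{lemma}\label{lem:slow}
For every service distribution with finite variance and every $f_{max}$, we have $\lim_{d\to\infty}A_d=A_{per}$.
\end{lemma}

A policy that ignores ACKs is available for every $d$. Thus, by Lemma~\ref{lem:slow}, no such policy beats $A_{per}$, and Theorem~\ref{thm:value} measures the value of the ACKs themselves. The lemma also shows that no other policy can improve the constants of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:price}
Let $f_{max}=\infty$ and fix $m>0$. With $Y$ ranging over service times with mean $m$ and finite variance,
\begin{align}
\sup_Y\lim_{d\to\infty}\frac{A_d}{A_0}=c,\qquad \sup_Y\lim_{d\to\infty}(A_d-A_0)=m
\end{align}
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:slow}, the two limits are $A_{per}/A_0$ and $A_{per}-A_0$. Apply Theorem~\ref{thm:value} with $X=0$.
\end{Proof}

The price of ACK delay is bounded only because of early sampling. To see this, let $A_{wait}$ be the optimal average AoI among the policies that always wait for the ACK before sampling again.

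\begin{theorem}\label{thm:wait}
If $X\le d$ a.s., then for every $f_{max}$,
\begin{align}
A_{wait}\le A_0+\frac d2\le\Big(1+\frac{d}{3m}\Big)A_X
\end{align}
Both inequalities are equalities when $Y=m$, $X=d$ and $f_{max}=\infty$. In particular, if $X\le Y$ a.s., then $A_X\ge\frac34A_{wait}$, and the constant $\frac34$ is attained.
\end{theorem}

\begin{Proof}
With the notation of Lemma~\ref{lem:bench}, the policy $T_{i+1}=\max\{Y_i,b\}+d$ is feasible and waits for every ACK. Since $z\le2\alpha$,
\begin{align}
\frac{\E[(Z+d)^2]}{2(z+d)}=\frac{2\alpha z+2dz+d^2}{2(z+d)}\le\alpha+\frac d2
\end{align}
The first inequality now follows from (\ref{eq:renewal}), and the second from $A_X\ge A_0\ge3m/2$.

Let $Y=m$, $X=d$ and $f_{max}=\infty$. The period $m$ gives $A_X=A_0=3m/2$. A policy that waits has $T_i\ge m+d$ for $i\ge2$, so Lemma~\ref{lem:area} gives $A_{wait}\ge m+(m+d)/2$. This proves equality. Finally, if the independent variables $X$ and $Y$ satisfy $X\le Y$ a.s., then $X\le m$ a.s., and we take $d=m$.
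\end{Proof}

We close with the corrupting queue of \cite{source}, with no limit on its buffer. A sample that finds the channel busy is queued and takes a service time, but it is corrupted and does not reduce the age. Only corrupted samples may be preempted. The index $n$ in the objective counts uncorrupted samples, while all samples count toward the rate limit.

In this model, the uncorrupted samples of any feasible policy form a feasible causal policy for (\ref{eq:problem}), once the service times of the corrupted samples are included in $U$. Therefore, $A_0$ is still a lower bound. The policies used to attain the bounds in Lemma~\ref{lem:bench} and Theorem~\ref{thm:wait} cause no corruption, so both results remain valid. Let $A_{cor}$ be the infimum of the average AoI over feasible periodic policies that ignore ACKs and never preempt.

\begin{theorem}\label{thm:cor}
In the corrupting queue, for every service distribution with finite variance and every $f_{max}$,
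\begin{align}
A_{cor}\le m+\frac{A_{per}-m}{\ln2}\le\Big(c+\frac{1}{\ln2}-1\Big)A_0<1.71A_0
\end{align}
\end{theorem}

\begin{Proof}
Fix $T>m$, and write $W_i(T)$ for the waiting times under period $T$. They still obey (\ref{eq:lindley}), and sample $i$ is uncorrupted exactly when $W_i(T)=0$. The gaps between such indices are i.i.d.~copies of $N=\min\{j\ge1:\sum_{r\le j}(Y_r-T)\le0\}$. Since the drift is negative, $\E[N]<\infty$. Put $\kappa(T)=\E[N(N-1)]/(2\E[N])$.

Let $i-K_i$ be the last uncorrupted index up to and including $i$. Then $W_i(T)=\sum_{r=i-K_i}^{i-1}(Y_r-T)$. For $m<T'<T$ and the same service times, (\ref{eq:lindley}) gives
\begin{align}
W_i(T')\ge\sum_{r=i-K_i}^{i-1}(Y_r-T')=W_i(T)+(T-T')K_i
\end{align}
By the renewal reward theorem, $n^{-1}\sum_{i\le n}K_i\to\kappa(T)$ a.s. Fatou's lemma then gives $(T-T')\kappa(T)\le w(T')-w(T)$. Hence, $\E[N^2]<\infty$, and $\kappa(T)\le-w'(T)$ wherever the nonincreasing function $w$ is differentiable.

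We apply (\ref{eq:renewal}) to the uncorrupted samples, whose intervals are distributed as $TN$. The average AoI is $m+T/2+T\kappa(T)$. Thus, $(A_{cor}-m)/T\le1/2-w'(T)$ for almost every feasible $T>m$. For any feasible $T_0>m$, integration over $[T_0,2T_0]$ gives
\begin{align}
(A_{cor}-m)\ln2\le\frac{T_0}{2}+w(T_0)=P(T_0)-m
\end{align}
Taking the infimum over $T_0$ proves the first inequality. Its right side equals $A_{per}+(1/\ln2-1)(A_{per}-m)$. By Theorem~\ref{thm:main}, $A_{per}\le cA_0$ and $A_{per}-m\le A_0$, which gives the second inequality.
\end{Proof}

\section{Numerical Results}
In this section, we illustrate the bounds for $m=1$ and $f_{max}=\infty$, where $A_0=1+\beta$. The values in Table~\ref{tab:1} are evaluated from formulas and play no role in the proofs. For exponential service, we use the D/M/1 expression $P(T)=T/2+1/(1-\eta)$, where $\eta\in(0,1)$ solves $\eta=e^{-T(1-\eta)}$ \cite{kaul}. For the two-point distributions, we list the interval given by (\ref{eq:lower}) and (\ref{eq:main}).

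\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Service time & $A_0$ & $A_{per}$\\
\hline
Constant & $1.5$ & $1.5$\\
Exponential & $1.901$ & $2.253$\\
Distribution (\ref{eq:fam1}), $B=10$ & $1.811$ & $[2.257,\ 2.289]$\\
Distribution (\ref{eq:fam1}), $B=100$ & $1.813$ & $[2.288,\ 2.292]$\\
Distribution (\ref{eq:fam2}), $B=10$ & $10.091$ & $[10.949,\ 11.091]$\\
Distribution (\ref{eq:fam2}), $B=100$ & $100.010$ & $[100.994,\ 101.010]$\\
\hline
\end{tabular}
\caption{Optimal average AoI with instantaneous ACKs and with periodic sampling.}
\label{tab:1}
\end{table}

Moderate stalls already come close to the worst case. With stalls of ten mean service times, the ratio $A_{per}/A_0$ for (\ref{eq:fam1}) exceeds $1.246$. For exponential service, the ratio is $1.185$, and the period $T=1.896$ of Theorem~\ref{thm:main} gives an age of $2.254$, which is almost the best periodic value. In contrast, with a constant ACK delay $d=10$, the best policy that waits for ACKs has an age of $6.545$.

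\section{Conclusion}
In this work, we have found the worst-case price of ACK delay for the average AoI of an FCFS queue with i.i.d.~service times of finite variance. With early sampling, the price is a factor of $(3+\sqrt{21})/6$, or one mean service time in additive terms. The same two constants give the supremum of the value of ACKs for i.i.d.~ACK delays with any fixed distribution of finite variance. The upper bounds hold under every sampling rate limit, and they are sharp when there is no limit. We have not determined the optimal policy at a given finite delay, the worst case of $A_d/A_0$ at a given $d>0$, or the best constant for the corrupting queue. These questions, and their counterparts for multiple sources and nonlinear age penalties, are natural directions for future work.

\begin{appendices}
\section{Proof of Lemma~\ref{lem:bench}}\label{app:bench}
The function $\varphi(x)=x^2-Q(x)$ is continuous and strictly increasing on $[0,\infty)$. It is negative at zero and tends to infinity, so $\beta$ exists and is unique. By the choice of $b$, we have $\varphi(b)\ge0$, and $z=\tau$ whenever $\varphi(b)>0$. Since $\E[(Z-b)^2]=Q(b)$,
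\begin{align}\label{eq:alpha}
\alpha=b-\frac{\varphi(b)}{2z}\le b
\end{align}
If $\tau=0$, then $b=\beta$, and hence $\alpha=\beta$. The bound $z\ge\max\{m,\tau\}$ holds by construction, and $z\le2\alpha$ follows from $z^2\le\E[Z^2]$. The policy $S_1=0$, $T_{i+1}=\max\{Y_i,b\}$ is feasible and needs only instantaneous ACKs. By (\ref{eq:renewal}), its age is $m+\alpha$.

Conversely, take a feasible causal policy with finite age, and replace each $S_i$ by $\max\{S_i,D_{i-1}\}$. This preserves causality, feasibility and the delivery times, and does not increase the age. We may therefore assume that $T_{i+1}\ge Y_i$. Then $\E[(T_i-b)^2]\ge Q(b)$ for $i\ge2$, which means that
\begin{align}
\frac{\E[T_i^2]}{2}\ge b\,\E[T_i]-\frac{\varphi(b)}{2}
\end{align}
Also, $T_1^2/2\ge bT_1-b^2/2$. By (\ref{eq:area}),
\begin{align}
\E\Big[\int_0^{D_n}\Delta_t\,dt\Big]\ge(m+b)\E[S_n]-\frac{n\varphi(b)}{2}-\frac{b^2}{2}
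\end{align}
We divide by $\E[D_n]$ and use $\E[S_n]/\E[D_n]\to1$. Either $\varphi(b)=0$, or $\limsup_n n/\E[S_n]\le1/\tau=1/z$. In both cases, (\ref{eq:alpha}) gives $A(\pi)\ge m+\alpha$.

\section{Proof of Lemma~\ref{lem:slow}}\label{app:slow}
Since $A_d\le A_{per}$, only a lower bound is needed. As in \cite{hajek,xin}, we apply Jensen's inequality to the waiting time. Here, each sample must also be weighted by the interval that precedes it.

Fix an integer $k\ge1$ and a delay $d\ge k^2$. For $\mathbf{t}\in[0,\infty)^k$, define
\begin{align}\label{eq:psi}
\psi(\mathbf{t})=\E\Big[\max_{0\le l\le k}\sum_{r=1}^l\big(\min\{Y_r,k\}-t_r\big)\Big],\qquad w_k(\theta)=\psi(\theta,\ldots,\theta)
\end{align}
The function $\psi$ is continuous, convex, and nonincreasing in each coordinate. For $\theta>m$, monotone convergence gives $w_k(\theta)\uparrow w(\theta)$ as $k\to\infty$.

Take a feasible policy with ACK delay $d$ and finite age. For $i>k$, put $\mathbf{T}_i=(T_i,T_{i-1},\ldots,T_{i-k+1})$. We claim that
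\begin{align}\label{eq:claim}
\E[T_iW_i]\ge\E[T_i\psi(\mathbf{T}_i)]
\end{align}
Let $J$ be the largest $j\in\{0,\ldots,k\}$ with $S_i-S_{i-j}<d$, and suppose that $J=j$. The ACKs of samples $i-j,i-j+1,\ldots$ cannot arrive before $S_{i-j}+d>S_i$, whatever their service times are. Hence, changing $Y_{i-j},Y_{i-j+1},\ldots$, with $U$ and the earlier service times held fixed, leaves $S_1,\ldots,S_i$ and $J$ unchanged. It follows that $\mathbf{1}_{\{J=j\}}$ and $\mathbf{T}_i\mathbf{1}_{\{J=j\}}$ are functions of $(U,Y_1,\ldots,Y_{i-j-1})$. They are thus independent of $(Y_{i-j},\ldots,Y_{i-1})$. By (\ref{eq:lindley}),
\begin{align}
W_i\ge\max_{0\le l\le j}\sum_{r=1}^l\big(\min\{Y_{i-r},k\}-T_{i-r+1}\big)
\end{align}
On $\{J=j\}$, the first $l$ coordinates of $\mathbf{T}_i$ sum to at least $d\ge k^2$ whenever $j<l\le k$. The terms with $l>j$ in (\ref{eq:psi}) are then nonpositive and do not affect the maximum. Integrating over $Y_{i-j},\ldots,Y_{i-1}$ gives
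\begin{align}
\E[T_iW_i\mathbf{1}_{\{J=j\}}]\ge\E[T_i\psi(\mathbf{T}_i)\mathbf{1}_{\{J=j\}}]
\end{align}
Summing over $j$ proves (\ref{eq:claim}).

Let $V_n=\sum_{i=k+1}^n\E[T_i]$. By Lemma~\ref{lem:area}, $V_n/\E[D_n]\to1$, so $V_n>0$ for large $n$. Put $\theta_n=V_n^{-1}\sum_{i=1}^n\E[T_i^2]$. Consider the probability measure on $[0,\infty)^k$ under which a function $g$ has mean $V_n^{-1}\sum_{i=k+1}^n\E[T_ig(\mathbf{T}_i)]$. By the Cauchy--Schwarz inequality, its $r$th coordinate has mean
\begin{align}
V_n^{-1}\sum_{i=k+1}^n\E[T_iT_{i-r+1}]\le\theta_n
\end{align}
Jensen's inequality, the monotonicity of $\psi$ and (\ref{eq:claim}) now give $\sum_{i\le n}\E[T_iW_i]\ge V_nw_k(\theta_n)$. By (\ref{eq:area}),
\begin{align}
\E\Big[\int_0^{D_n}\Delta_t\,dt\Big]\ge V_n\Big(m+\frac{\theta_n}{2}+w_k(\theta_n)\Big)
\end{align}
Also, $\theta_n\ge(\E[S_n])^2/(nV_n)\ge\E[S_n]/n$. The rate constraint and Lemma~\ref{lem:area} thus give $\liminf_n\theta_n\ge\max\{m,\tau\}$. Therefore, for all $d\ge k^2$,
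\begin{align}\label{eq:ak}
A_d\ge a_k:=\min_{\theta\ge\max\{m,\tau\}}\Big(m+\frac\theta2+w_k(\theta)\Big)
\end{align}

It remains to let $k\to\infty$. The numbers $a_k$ are nondecreasing and at most $A_{per}$, so the minimizers in (\ref{eq:ak}) are bounded. Along a subsequence, they converge to some $\theta^*\ge\max\{m,\tau\}$. For any $\epsilon>0$, they are eventually below $\theta^*+\epsilon$ on this subsequence. Since each $w_k$ is nonincreasing,
\begin{align}
\lim_{k\to\infty}a_k\ge m+\frac{\theta^*}{2}+w(\theta^*+\epsilon)=P(\theta^*+\epsilon)-\frac\epsilon2\ge A_{per}-\frac\epsilon2
\end{align}
Letting $\epsilon\to0$ completes the proof.
\end{appendices}

\end{document}
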